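# Order barriers for Hermite interpolation on Riemannian manifolds with one-sided curvature bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a curve with four bounded covariant derivatives can be recovered on complete $n$-manifolds with sectional curvature at least $-1$ and injectivity radius at least $1$. We consider deterministic methods that take $k+1$ samples and access the metric through $kL$ geodesic computations, plus $L$ more per evaluation. For fixed $n\ge2$ and large $k$, the best worst-case error is of exact order $k^{-4}+k^{-3}/L$. The lower bound already holds in nonnegative curvature. Zimmermann's Hermite interpolant attains order three with a dimension-free constant, so no method of comparable cost has a better order on this class.

We also construct three-dimensional Hadamard manifolds and positively curved three-spheres, depending on $k$, on which every deterministic method has error at least of order $k^{-2}$, even if it knows the metric completely.

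## 1. Introduction

Let $f:[0,1]\to\mathcal M$ be a curve on a Riemannian manifold, sampled together with its velocity at $t_i=ih$, $h=1/k$. On a subinterval with end points $p,q$ and velocities $v_p,v_q$, Zimmermann [16] interpolates $f$ by

$$
c(t)=\operatorname{Exp}_q\big(a_0(t)\operatorname{Log}_q p+b_0(t)\,d(\operatorname{Log}_q)_p(v_p)+b_1(t)v_q\big),\tag{1.1}
$$

where $a_0,b_0,b_1$ are cubic Hermite basis functions. The method needs only a few exponentials and logarithms. The analysis in [16] shows that the final exponential damps errors in positive curvature and amplifies them in negative curvature. Together, these two features raise the following question.

> What accuracy does a one-sided curvature bound guarantee, and how many exponentials and logarithms does it take to improve on (1.1)?

Let $\mathfrak M_n$ be the class of complete $n$-manifolds with sectional curvature $K\ge-1$ and injectivity radius at least $1$. Call a smooth curve *admissible* if $\|D_t^j\dot f\|\le1$ for $j=0,\dots,3$. Other bounds reduce to these by rescaling the metric and the time.

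A method knows the underlying smooth manifold. It learns about the curve and the metric through two operations.

- A *sample* at $t$ returns $f(t)$ and all covariant derivatives of $f$ at $t$.
- A *geodesic call* returns $\operatorname{Exp}_p v$ or, for $\operatorname{dist}(p,q)<1$, $\operatorname{Log}_pq$. It also returns the differential of that map, the inner products at both end points, and the parallel transport along the geodesic.

A *$(k,L)$-scheme* is a deterministic, possibly adaptive method with two phases. The construction phase uses at most $k+1$ samples and $kL$ geodesic calls. The evaluation at a time $t$ uses at most $L$ further geodesic calls and returns a point $c(t)$. All other computation is free.

Thus (1.1) is a $(k,1)$-scheme, and its finite-difference version in [16] is a $(k,5)$-scheme. Define

$$
\mathcal E_n(k,L)=\inf_{(k,L)\text{-schemes}}\ \sup_{\mathcal M\in\mathfrak M_n,\ f\text{ admissible},\ t\in[0,1]}\operatorname{dist}(c(t),f(t)).
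$$

### 1.1. Original contributions

(1) We find the exact trade-off between samples and geodesic calls.

**Theorem 1.1.** *There is an absolute constant $c_0>0$, and for each $n\ge2$ there are $C_n,k_n$, such that for all integers $k\ge k_n$ and $L\ge1$,*

$$
c_0\Big(\frac1{k^4}+\frac1{Lk^3}\Big)\le\mathcal E_n(k,L)\le C_n\Big(\frac1{k^4}+\frac1{Lk^3}\Big).
$$

For bounded $L$, the optimal order is three, and (1.1) attains it with a constant independent of $n$. Higher polynomial degrees, higher derivative samples and adaptive base points cannot raise this order. To recover the Euclidean rate $k^{-4}$, it is necessary and sufficient that $L$ be at least of order $k$.

(2) We show that, from dimension three on, the order drops to two if the injectivity radius bound is omitted, or if the lower curvature bound is replaced by an upper one (Theorem 5.1). This holds even with unlimited geodesic calls. In particular, on the class of Hadamard $n$-manifolds, $n\ge3$, no deterministic method has a better uniform order than piecewise geodesic interpolation.

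These statements concern bounds that are uniform over a class of manifolds. The hard manifolds depend on $k$, so there is no conflict with fourth-order convergence on a fixed manifold.

### 1.2. Related work

The closest result is due to Jacobsson, Vandebril, Van der Veken and Vannieuwenhoven [9]. They use Toponogov's theorem to turn the error propagation estimate of [16] into a nonasymptotic bound under a lower curvature bound. For $K\ge0$, the manifold error is at most the error made in approximating $\operatorname{Log}_q\circ f$. That tangent space error is an input to their theorem. Our results show that it need not be of fourth order in terms of the intrinsic smoothness of $f$.

Séguin and Kressner [14] prove fourth-order convergence of a Hermite scheme, with constants that depend on the manifold. Hardering and Wirth [8] do so for Riemannian cubic splines, assuming bounds on the curvature tensor and its derivatives. Jensen and Zimmermann [10] give error bounds for retractions on the Stiefel manifold. We know of no earlier lower bound on the number of geodesic computations in interpolation. In the lower bounds for Riemannian optimization of [3], the hidden object is the cost function, whereas we hide a piece of the metric.

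Several of our tools are borrowed.

- Lemma 2.1 is a classical comparison argument. Similar estimates for distance functions and Jacobi fields appear in [1, 4, 7].
- The correction step in Section 3 uses the unrolling and wrapping technique of Jupp and Kent [11]; see also [12].
- The adversary argument is standard in information-based complexity [15].
- Logarithmic cutoffs are an established way to preserve open curvature conditions [2].

### 1.3. Organization

Section 2 proves the third-order bound for (1.1). Sections 3 and 4 prove the upper and the lower bound of Theorem 1.1. Section 5 contains the second-order examples, and Section 6 concludes. A curvature computation is deferred to Appendix A.

### 1.4. Notational specifics

Riemannian norms are written $\|\cdot\|$ and coordinate norms $|\cdot|$. The letter $C$ and the symbol $O(\cdot)$ denote absolute constants, except in Section 3, where they may depend on $n$, and in Appendix A. Hessian comparison, the Riccati equation and the Gauss and Codazzi equations can be found in [5, 13].

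## 2. Third-order accuracy in normal coordinates

Throughout Sections 2 and 3, let $\mathcal M\in\mathfrak M_n$.

### 2.1. Estimates without an upper curvature bound

**Lemma 2.1.** *Let $e\in T_x\mathcal M$ be a unit vector, $z=\operatorname{Exp}_x(-e/2)$ and $b=\operatorname{dist}(z,\cdot)$. On $B(x,1/4)$, the unit field $E=\nabla b$ is smooth and satisfies $\nabla_EE=0$ and $\|\nabla E\|\le5$ in operator norm. It equals the velocity of $s\mapsto\operatorname{Exp}_x(se)$ along that geodesic.*

We call $E$ the *test field* of $e$.

*Proof.* For $y\in B(x,1/4)$ we have $1/4<b(y)<3/4$. So $b$ is smooth at $y$, and Hessian comparison gives $\operatorname{Hess}b\le\coth(1/4)<5$.

Extend the geodesic from $z$ to $y$ by length $1/4$, to a point $z'$. It still minimizes, so $b+\operatorname{dist}(z',\cdot)$ has a minimum at $y$. Hence $\operatorname{Hess}b\ge-\operatorname{Hess}\operatorname{dist}(z',\cdot)\ge-5$ at $y$. The other claims hold for every smooth distance function. ∎

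**Lemma 2.2.** *(a) The holonomy $H$ of a loop of length $\ell<1/4$ satisfies $\|H-I\|\le5\ell$.*

*(b) Let $\|\xi\|<1/4$, and let $J$ be a Jacobi field along $\gamma(s)=\operatorname{Exp}_x(s\xi)$, written in a parallel frame. Then*

$$
\|J(1)-J(0)-J'(0)\|+\|J'(1)-J'(0)\|\le C\big(\|\xi\wedge J(0)\|+\|\xi\wedge J'(0)\|\big).
$$

*Proof.* For (a), integrate $\|\nabla E\|\le5$ around the loop, for the test field of each unit vector at the base point.

For (b), the tangential part of $J$ is affine, so we may assume that $\xi\neq0$ and that $J$ is normal. Let $E$ be the test field of $\xi/\|\xi\|$, and put $U=\|\xi\|\nabla E$ along $\gamma$. Then $\|U\|\le5\|\xi\|$ and $U'+U^2+R(\cdot,\gamma')\gamma'=0$. With $Y=J'-UJ$, the Jacobi equation becomes

$$
J'=UJ+Y,\qquad Y'=-UY.
$$

Put $\mu=\|J(0)\|+\|J'(0)\|$. Gronwall's inequality gives $J,Y=O(\mu)$, and hence $J'(s)=J'(0)+O(\|\xi\|\mu)$. Integration completes the proof. ∎

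By (b), $d(\operatorname{Exp}_x)_\xi$ differs from parallel transport by $O(\|\xi\|)$. So on a ball of absolute radius, this differential and its inverse have norm at most $2$.

### 2.2. The error of the Hermite interpolant

**Theorem 2.3.** *There are absolute constants $h_0,C>0$ such that for every $n$, every $\mathcal M\in\mathfrak M_n$, every admissible $f$ and every $h\le h_0$, the interpolant (1.1) satisfies $\operatorname{dist}(c(t),f(t))\le Ch^3$.*

*Proof.* Reverse time so that the subinterval is $[0,h]$ and $q=f(0)$. Put $v=\dot f(0)$, $a=D_t\dot f(0)$ and $x(t)=\operatorname{Log}_qf(t)$. Let $P_t$ and $\Pi_t$ be the parallel transports from $q$ to $f(t)$ along the geodesic and along $f$, respectively. Set

$$
H=P_t^{-1}\Pi_t,\qquad y=H^{-1}x,\qquad V=\Pi_t^{-1}\dot f=v+ta+O(t^2).
$$

By Lemma 2.2(a), $H=I+O(t)$.

In the parallel frame along the geodesic, the Jacobi field $J(s)=\partial_t\operatorname{Exp}_q(sx(t))$ has $J(0)=0$, $J'(0)=\dot x$, $J(1)=HV$ and $J'(1)=H\dot y$. Therefore

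$$
\|\dot x-HV\|+\|\dot x-H\dot y\|\le C\|x\wedge\dot x\|.\tag{2.1}
$$

Since $\|x\|\le t$ and $\|\dot x\|\le2$, this gives $\dot x=v+O(t)$ and $x=tv+O(t^2)$. It follows that $x\wedge\dot x=O(t^2)$. A second use of (2.1) yields

$$
\dot x=H\dot y+O(t^2),\qquad \dot y=v+ta+O(t^2),\qquad y=tv+\tfrac12t^2a+O(t^3).
$$

The velocity $v$ cancels in $t\dot y-y$, so

$$
t\dot x-x=H(t\dot y-y)+O(t^3)=\tfrac12t^2a+O(t^3).
$$

Thus $\frac{d}{dt}(x/t)=a/2+O(t)$, and we obtain

$$
x=tv+\tfrac12t^2a+O(t^3),\qquad \dot x=v+ta+O(t^2).
$$

Cubic Hermite interpolation reproduces quadratics. Its basis functions are bounded by $1$ for values and by $h$ for derivatives. The tangent space error is therefore $O(h^3)$, and $\operatorname{Exp}_q$ at most doubles it. ∎

## 3. Higher accuracy from more geodesic calls

### 3.1. The holonomy of thin loops

At a point $x$, take the functions $b_1,\dots,b_n$ and the test fields $E_1,\dots,E_n$ of an orthonormal basis. By Lemmas 2.1 and 2.2, the map $(b_1,\dots,b_n)\circ\operatorname{Exp}_x$ has differential $I+O(\|\xi\|)$ at $\xi$. So the $b_i$ form a chart on a ball whose radius depends only on $n$.

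In this *distance chart*, the metric is close to the Euclidean one and the frame $(E_i)$ is nearly orthonormal. The Christoffel symbols $\Gamma^l_{ij}=-\operatorname{Hess}b_l(\partial_i,\partial_j)$ are bounded. Hence every test field has bounded coordinate derivatives.

**Lemma 3.1.** *Let $\delta$ be small in terms of $n$. Let $\sigma:[0,\delta]\to\mathcal M$ be a geodesic of speed at most $3$, let $f$ be admissible, and suppose that $\operatorname{dist}(\sigma,f)\le\delta^2$ at both ends of $[0,\delta]$. Then $|f-\sigma|\le C\delta^2$ and $|\dot f-\dot\sigma|\le C\delta$ in a distance chart at $\sigma(0)$.*

*For $s\le\delta$, join the corresponding ends of $\sigma|_{[0,s]}$ and $f|_{[0,s]}$ by shortest geodesics. The holonomy $H$ of the resulting loop at $\sigma(0)$, in either orientation, satisfies*

$$
\|(H-I)\dot\sigma(0)\|\le C\delta^2,\qquad\|H-I\|\le C\delta^{3/2}.\tag{3.1}
$$

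*Proof.* Both curves have bounded second derivatives in the chart, which gives the first claim.

Write $\dot\sigma=\lambda E$ with a test field $E$. This field is parallel along $\sigma$. Along $f$ we have $\nabla_{\dot f}E=\nabla_{\dot f-\lambda E}E=O(\delta)$. The two joining geodesics have length $O(\delta^2)$. Integrating around the loop proves the first bound in (3.1).

For the second bound, regard $\Gamma$ as a matrix-valued one-form. For a curve $\gamma$, put $\Phi(\gamma)=\int_0^s\Gamma(\dot\gamma)\,dt$. Since $H=I-\oint\Gamma+O(\delta^2)$, it suffices to show that $\Phi(f)-\Phi(\sigma)=O(\delta^{3/2})$.

*Step 1: a pointwise bound.* Let $\hat R$ be $R$ plus the tensor of constant curvature $1$, so that $\hat R$ has nonnegative sectional curvature. Let $\rho(T)=\operatorname{Ric}(T,T)+(n-1)\|T\|^2$ be its Ricci form, and let $S=\operatorname{tr}\rho$.

The form $\hat R(\cdot,Y,Y,\cdot)$ is positive semidefinite. Hence $|\hat R(T,Y,Y,Z)|^2\le\rho(T)S$ for unit $Y,Z$. By polarization, the expression

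$$
Q(X,Y,Z)=\hat R(T,X,Y,Z)+\hat R(T,Y,X,Z)
$$

is $O(\sqrt{\rho(T)S})$ for unit $X,Y,Z$. The Bianchi identity gives $3\hat R(T,X,Y,Z)=Q(X,Y,Z)-Q(X,Z,Y)$. Since $d\Gamma=R-\Gamma\wedge\Gamma$, we conclude that

$$
|d\Gamma(T,\cdot)|\le C\big(1+\sqrt{\rho(T)S}\big)\quad\text{for bounded }T.\tag{3.2}
$$

*Step 2: averaging over translates.* Let $\gamma$ be any of the coordinate curves $\gamma_\theta=\sigma+\theta(f-\sigma)$, $0\le\theta\le1$. Let $0<r\le\delta^2$, and let $\mathcal I\subset[0,\delta]$ be an interval of length at most $\sqrt r$. Fix a smooth, compactly supported $\varphi\ge0$ that equals $1$ on the unit ball. Write

$$
\langle F\rangle=\int_{\mathcal I}\int F(t,\gamma(t)+y)\,r^{-n}\varphi(y/r)\,dy\,dt.
$$

For any test field $E$, the function $\mu=\operatorname{div}E$ is bounded, and the traced Riccati equation gives

$$
\rho(E)\le n-1-E(\mu).
$$

Integration by parts in $y$ yields $\langle\rho(E)\rangle\le C\sqrt r/r$. As $S\le C\sum_i\rho(E_i)$, we get $\langle S\rangle\le Cr^{-1/2}$.

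Now choose $E$ and $\lambda\geq0$ with $\dot\gamma=\lambda E$ at the start of $\mathcal I$. On the region of integration, $X=\dot\gamma(t)-\lambda E(\gamma(t)+y)$ is $O(\sqrt r)$ and has bounded $y$-derivatives. Moreover,

$$
-\lambda E(\mu)=-\tfrac{d}{dt}\mu(\gamma(t)+y)+X(\mu).
$$

The first term contributes $O(1)$ to $\langle\cdot\rangle$, by integration in $t$. The second contributes $O(\sqrt r\cdot\sqrt r/r)=O(1)$, by integration by parts in $y$. Thus $\langle\rho(\lambda E)\rangle\le C$. Since $\rho(\dot\gamma)\le2\rho(\lambda E)+CrS$, also $\langle\rho(\dot\gamma)\rangle\le C$.

By (3.2) and the Cauchy–Schwarz inequality, $\langle|d\Gamma(\dot\gamma,\cdot)|\rangle\le Cr^{-1/4}$. Summing over at most $2\delta/\sqrt r$ intervals gives

$$
\int_0^\delta\int_{|y|\le1}\big|d\Gamma_{\gamma(t)+ry}(\dot\gamma,\cdot)\big|\,dy\,dt\le C\delta r^{-3/4}.\tag{3.3}
$$

*Step 3: comparing the two curves.* Let $\Phi_r(\gamma)$ be the mean of $\Phi(\gamma+ry)$ over $|y|\le1$. The first variation of $\Phi$ in a direction $Y$ is $\int_0^sd\Gamma(Y,\dot\gamma)\,dt+[\Gamma(Y)]_0^s$. So (3.3) gives

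$$
|\partial_r\Phi_r(\gamma_\theta)|\le C(\delta r^{-3/4}+1),\qquad
|\partial_\theta\Phi_{\delta^2}(\gamma_\theta)|\le C\delta^2(\delta^{-1/2}+1).
$$

Integrate the first bound over $0<r\le\delta^2$ for $\theta=0$ and $\theta=1$, and the second over $0\le\theta\le1$. Each of the three integrals is $O(\delta^{3/2})$. ∎

### 3.2. A correction step

Consider a subinterval $[0,h]$ with data $p,v_p,q,v_q$. Let $\sigma$ be a geodesic polygon from $p$ to $q$ with vertices at the times $s_j=j\delta$, where $\delta=h/m$. Let $\Pi^\sigma_t$ be parallel transport along $\sigma$ from $p$, and let

$$
\Sigma(t)=\int_0^t(\Pi^\sigma_s)^{-1}\dot\sigma(s)\,ds
$$

be the unrolled polygon in $T_p\mathcal M$. Let $\gamma$ be the cubic polynomial with

$$
\gamma(0)=0,\quad\dot\gamma(0)=v_p,\quad\gamma(h)=\Sigma(h),\quad\dot\gamma(h)=(\Pi^\sigma_h)^{-1}v_q,
$$

and define

$$
c_\sigma(t)=\operatorname{Exp}_{\sigma(t)}\big(\Pi^\sigma_t(\gamma(t)-\Sigma(t))\big).
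$$

Given the vertices, constructing $c_\sigma$ takes $m$ geodesic calls. Evaluating it takes two.

**Lemma 3.2.** *There is $C_*=C_*(n)\ge1$ with the following property. Let $f$ be admissible, let $h$ be small in terms of $n$, and let $\delta\ge h^2$. If $\operatorname{dist}(\sigma(s_j),f(s_j))\le\delta^2$ for all $j$, then $\operatorname{dist}(c_\sigma,f)\le C_*h^2\delta$ on $[0,h]$.*

*Proof.* The speed of $\sigma$ is at most $1+2\delta$, so Lemma 3.1 applies to each piece. In particular, $\xi(t)=\operatorname{Log}_{\sigma(t)}f(t)$ is $O(\delta^2)$.

Let $\Pi^f_t$ be parallel transport along $f$. Let $Q_t$ be parallel transport from $f(t)$ to $\sigma(t)$ along the shortest geodesic. Put

$$
F(t)=\int_0^t(\Pi^f_s)^{-1}\dot f\,ds,\qquad G=\Sigma+(\Pi^\sigma)^{-1}\xi,\qquad B=(\Pi^\sigma)^{-1}Q\,\Pi^f.
$$

The first four derivatives of $F$ have norm at most $1$.

Apply Lemma 2.2(b) to $\partial_t\operatorname{Exp}_{\sigma(t)}(s\xi(t))$. It gives $\|Q\dot f-\dot\sigma-D_t\xi\|\le C\delta^2(1+\|D_t\xi\|)$. Hence $D_t\xi$ is bounded, and

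$$
\dot G=B\dot F+O(\delta^2).
$$

For $t\in[s_j,s_{j+1}]$, the operator $B(t)B(s_j)^{-1}$ is a holonomy from Lemma 3.1, conjugated by $\Pi^\sigma_{s_j}$. Also $Q\dot f=\dot\sigma+O(\delta)$. So (3.1) gives

$$
\|B(t)-B(s_j)\|\le C\delta^{3/2},\qquad\|(B(t)-B(s_j))\dot F(s_j)\|\le C\delta^2.
$$

We sum these increments, using $B(0)=I$ and $\|\dot F(t)-\dot F(s_j)\|\le h$. Since $h\le\sqrt\delta$, we obtain for all $t\in[0,h]$

$$
\|(B(t)-I)\dot F(t)\|\le C\frac h\delta\big(\delta^2+h\delta^{3/2}\big)\le Ch\delta.
$$

It follows that $G=F+O(h^2\delta)$. The data of $\gamma$ at $0$ agree with those of $F$, and at $h$ they are

$$
\gamma(h)=G(h)=F(h)+O(h^2\delta),\qquad\dot\gamma(h)=B(h)\dot F(h)=\dot F(h)+O(h\delta).
$$

The Euclidean Hermite error bound now gives $\gamma-G=O(h^4+h^2\delta)=O(h^2\delta)$. Finally, $f=\operatorname{Exp}_\sigma(\Pi^\sigma(G-\Sigma))$, and the exponential is $2$-Lipschitz near the origin. ∎

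### 3.3. Computational effort

*Proof of the upper bound in Theorem 1.1.* For $L<6$, use Theorem 2.3. Now let $L\ge6$ and $k\ge2C_*$. On each subinterval, start with the single geodesic from $p$ to $q$. Then repeatedly double the number of pieces, taking the new vertices on the current curve $c_\sigma$.

If the new step size is $\delta$, then by Lemma 3.2 the new vertices have error at most $2C_*h^2\delta$. This is at most $\delta^2$ as long as $\delta\ge2C_*h^2$, and in that case the lemma applies again.

A level with $m$ pieces costs at most $3m$ calls, so all levels up to $m$ cost at most $6m$. Stop at the largest power of two with $m\le\min\{L/6,\,k/(2C_*)\}$. This is a $(k,L)$-scheme, and its error is at most $C_*h^3/m\le C(h^3/L+h^4)$. ∎

**Remark 1.** This scheme uses only sampled positions and velocities, and it matches both. Unlike (1.1), it needs parallel transport, and its output may have kinks at the auxiliary vertices.

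## 4. The lower bound in nonnegative curvature

**Theorem 4.1.** *There is an absolute constant $c_1>0$ with the following property. For $1\le L\le k$ and every $(k,L)$-scheme, there are*

- *a complete metric on $\mathbb R^2$ with $K\ge0$ and injectivity radius at least $1$, and*
- *a unit-speed curve of constant geodesic curvature $1$,*

*on which the scheme has error at least $c_1/(Lk^3)$. This remains true if each geodesic call reveals the germ of the metric along its whole geodesic segment.*

All covariant derivatives of such a curve have norm $1$, so additional smoothness assumptions on $f$ would not help.

The idea is to concentrate curvature of size $1/\delta$ in a strip of width about $\delta^2$ around a circle. Each geodesic meets only a short part of the strip, while the circle runs through all of it.

### 4.1. A family of surfaces

Fix smooth functions $\Omega_0,\Omega_1$ on $\mathbb R$ as follows.

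- $\Omega_0$ is even and vanishes on $[-1,1]$. It satisfies $0\le\Omega_0''\le1$, with $\Omega_0''=1$ on $[2,3]$ and $\Omega_0''=0$ on $[4,\infty)$.
- $\Omega_1$ is supported in $[-3,3]$, and $\Omega_1(s)=s$ on $[-2,2]$.

For small $\delta$ and a smooth function $\alpha$ with

$$
\|\alpha\|_\infty\|\Omega_1''\|_\infty\le\delta/32,\tag{4.1}
$$

define

$$
g_\alpha=dy^2+W^2dx^2,\qquad W=1+y-\frac{\delta^3}{32}\Omega_0(y/\delta^2)+\alpha(x)\delta^2\Omega_1(y/\delta^2).
$$

For $y\le-4\delta^2$ we have $W=w_0(y-y_0)$, with constants $w_0=1+O(\delta)$ and $y_0=-1+O(\delta)$ independent of $\alpha$. We take $y\ge y_0$ and $x$ modulo $2\pi/w_0$. Then $(y-y_0,w_0x)$ are polar coordinates on $\mathbb R^2$, and $g_\alpha$ is a smooth complete metric that is Euclidean near the origin.

We have $W_y>0$ everywhere. On the strip $\mathcal S=\{|y|\le4\delta^2\}$, both $W$ and $W_y$ are $1+O(\delta)$. The curvature $K=-W_{yy}/W$ vanishes outside $\mathcal S$. Since $\Omega_0''=1$ on the support of $\Omega_1''$, condition (4.1) gives

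$$
0\le K\le1/(8\delta).
$$

**Lemma 4.2.** *A unit-speed geodesic of $g_\alpha$ lies in $\mathcal S$ during at most two time intervals, each of length at most $8\delta$. The injectivity radius of $g_\alpha$ is at least $2$.*

*Proof.* Along the geodesic, $\ddot y=(W_y/W)(1-\dot y^2)\ge0$. So $y$ is convex, and the time spent in $\mathcal S$ splits into at most two intervals on which $y$ is monotone.

Orient such an interval so that $\dot y\ge0$. Then $\ddot y\ge(1-\dot y^2)/2$, so $\dot y\ge\tanh(s/2)\ge s/4$ at time $s\le1$ after its start. Since $y$ increases by at most $8\delta^2$, the interval has length at most $8\delta$.

Consequently $\int K\,ds\le2$ along every geodesic. Lyapunov's inequality states that a nonzero solution of $J''+KJ=0$, $K\geq0$, with $J(0)=J(T)=0$ requires $T\int_0^TK\ge4$. So conjugate points are at least $2$ apart.

The total curvature is $-\iint W_{yy}\,dy\,dx=O(\delta)<\pi$. A geodesic that meets itself contains a simple loop, which by Gauss–Bonnet encloses total curvature at least $\pi$. Hence there are no geodesic loops. By Klingenberg's lemma [5, Ch. 13], a nearest cut point is either conjugate or the midpoint of a geodesic loop. This proves the second claim. ∎

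### 4.2. Two indistinguishable instances

*Proof of Theorem 4.1.* Let $N$ be a large, even, absolute constant. Put $h=1/(Nk)$ and $\delta=h/(NL)$. Since $L\le k$, we have $h^2\le\delta\le h$.

Divide $[0,1]$ into $Nk$ closed *blocks* of length $h$. Divide the part of $\mathcal S$ over each block into $NL$ closed *cells* of $x$-length $\delta$. By Lemma 4.2, a geodesic meets at most $36$ cells.

*Step 1: a poorly explored block.* Run the construction phase on $g_0$ and the curve $f_0(t)=(x,y)=(t,0)$, which has unit speed and geodesic curvature $1$. At most $2(k+1)\le4k$ blocks contain a sample time, so at least $k$ blocks contain none. The calls meet at most $36kL$ cells in total. Hence some block $[x_0,x_0+h]$ has no sample, and at most $36L$ of its cells are met.

Now run the evaluation at $t_*=x_0+h/2$. Afterwards, at most a fraction $72/N$ of the cells of this block have been met.

Write $x=x_0+hs$. Choose a smooth $\psi:[0,1]\to[0,1]$ with $\int_0^1(1-\psi)\le73/N$, compactly supported in the open $s$-intervals of the untouched cells. It vanishes near $s=0,\frac12,1$, because these are cell boundaries.

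*Step 2: perturbations on the untouched cells.* The functions

$$
u_1=1,\quad u_2=1-s,\quad u_3=-s^2/2,\quad u_4=(\tfrac12-s)_+
$$

are linearly independent. For large $N$, the Gram matrix $(\int_0^1\psi u_iu_j)$ therefore has an inverse bounded by an absolute constant.

For $\nu\in[-1,1]^2$, let $\beta_\nu\in\psi\cdot\operatorname{span}\{u_i\}$ be the function with moments $(\int_0^1\beta_\nu u_i)_i=(0,\nu_1,\nu_2,1)$. It is smooth, depends continuously on $\nu$, and satisfies $|\beta_\nu|\le C$ with $C$ independent of $N$. Integration by parts shows that $\vartheta(s)=\int_0^s\beta_\nu$ satisfies

$$
\vartheta(1)=0,\quad\int_0^1\vartheta=\nu_1,\quad\int_0^1s\vartheta=\nu_2,\quad\int_0^{1/2}\vartheta=1.\tag{4.2}
$$

Set $\alpha(x_0+hs)=\lambda\beta_\nu(s)$ on the block and $\alpha=0$ elsewhere. Here $\lambda=\eta\delta$, and $\eta\le1$ is an absolute constant small enough for (4.1) to hold.

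*Step 3: closing up.* Put $\theta(x)=\int_{x_0}^x\alpha$, which equals $h\lambda\vartheta(s)$ on the block and vanishes outside it. Define a plane curve $\Lambda:[-\frac12,\frac32]\to\mathbb C$ by

$$
\Lambda(x_0)=e^{ix_0},\qquad\Lambda'(x)=ie^{i(x+\theta(x))}.
$$

On the block, $\Lambda(x)-e^{ix}=-h^2\lambda e^{ix_0}Z(s)$, where

$$
Z(s)=\int_0^se^{ihu}\,\frac{e^{ih\lambda\vartheta(u)}-1}{ih\lambda}\,du=\int_0^s(1+ihu)\vartheta(u)\,du+O(h^2).
$$

By (4.2), the continuous map $\nu\mapsto\nu-(\operatorname{Re}Z(1),\,h^{-1}\operatorname{Im}Z(1))$ is $O(h)$. For large $N$ it sends $[-1,1]^2$ into itself. Brouwer's theorem gives a fixed point, that is, a parameter $\nu$ with $Z(1)=0$.

Fix this $\nu$. Then $\Lambda(x)=e^{ix}$ outside the block. For small $\eta$, we also have

$$
|\Lambda(x)-e^{ix}|\le C\eta h^2\delta<\delta^2,\qquad|\Lambda(t_*)-e^{it_*}|\ge\tfrac12\eta h^2\delta.\tag{4.3}
$$

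*Step 4: the second curve.* On the rectangle $[-\frac12,\frac32]\times[-\delta^2,\delta^2]$ we have $W=1+(1+\alpha)y$. So

$$
\Psi(x,y)=\Lambda(x)+ye^{i(x+\theta(x))}
$$

is a local isometry from $g_\alpha$ to the Euclidean plane. It is $O(\delta)$-close in $C^1$ to the bi-Lipschitz map $(1+y)e^{ix}$, and hence injective. For $t\in[0,1]$, it maps the $g_\alpha$-ball of radius $\delta^2$ about $f_0(t)$ onto the disc of that radius about $\Lambda(t)$, preserving distances to the center.

By (4.3), we may define $f_1(t)=\Psi^{-1}(e^{it})$. In $g_\alpha$, this curve has unit speed and geodesic curvature $1$. It equals $f_0$ outside the block, and

$$
\operatorname{dist}_{g_\alpha}(f_0(t_*),f_1(t_*))\ge\tfrac12\eta h^2\delta.
$$

*Step 5: comparing the two runs.* Near every sample, the two curves agree and so do the two metrics. The metrics also agree near every geodesic segment used in the first run. A segment returned by a logarithm call has length less than $1$, so it is also the unique minimizer for $g_\alpha$, by Lemma 4.2.

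By induction, the scheme receives the same answers on $(g_0,f_0)$ and on $(g_\alpha,f_1)$. It therefore returns the same point at $t_*$. Since $\operatorname{dist}_{g_\alpha}\le2\operatorname{dist}_{g_0}$, one of the two errors is at least

$$
\frac{\eta h^2\delta}{6}=\frac{\eta}{6N^4Lk^3}.\qquad∎
$$

*Proof of the lower bound in Theorem 1.1.* The proof above applies to the products with $\mathbb R^{n-2}$, because their geodesics project to geodesics or points. Hence $\mathcal E_n(k,L)\ge c_1/(Lk^3)$ for $L\le k$.

Next, run any scheme on the zero curve in Euclidean space. Some open interval of length $1/(k+2)$ contains no sample. It supports an admissible bump whose height is a constant times $k^{-4}$, and the scheme cannot distinguish this bump from zero. So $\mathcal E_n(k,L)$ is at least a constant times $k^{-4}$ for every $L$. For $L>k$, this term dominates $1/(Lk^3)$. ∎

**Remark 2.** The exponential does not increase errors on these surfaces [9]. For (1.1), the order is therefore lost in the passage from $f$ to $\operatorname{Log}_q\circ f$.

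## 5. Examples on which no method exceeds order two

Recall that a Hadamard manifold is complete, simply connected and has $K\le0$. Its injectivity radius is infinite.

**Theorem 5.1.** *There is an absolute constant $c_2>0$ such that for all integers $k,d\ge1$ there exist*

*(a) a three-dimensional Hadamard manifold with $K\le-1/2$, and*

*(b) a Riemannian three-sphere with $K\ge1/2$,*

*each with the following property. The manifold carries a finite family of smooth curves on $[0,1]$ with $\|D_t^j\dot f\|\le1$ for $0\le j\le d$. Every deterministic method that takes $k+1$ samples has error at least $c_2k^{-2}$ on one of these curves, even if it knows the metric and the family.*

We treat both cases together. In case (a), let $\varepsilon=1$, $\operatorname{sn}=\sinh$ and $\operatorname{cs}=\cosh$. In case (b), let $\varepsilon=-1$, $\operatorname{sn}=\sin$ and $\operatorname{cs}=\cos$. Let $g$ be the metric of the simply connected three-dimensional space form of curvature $-\varepsilon$.

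The following lemma, proved in Appendix A, says that a one-sided curvature bound does not control the torsion of a curve.

**Lemma 5.2.** *Let $f$ be an embedded unit-speed arc in this space form, with curvature $1$ and torsion $\tau$. Let $\omega$ be smooth and compactly supported in the interior of the parameter interval, and let $\mathcal U$ be a neighborhood of $f(\operatorname{supp}\omega)$. Then there is a smooth metric $\tilde g$ such that*

- *$\tilde g=g$ outside a compact subset of $\mathcal U$, and $g/2\le\tilde g\le2g$;*
- *the sectional curvature of $\tilde g$ satisfies $\varepsilon K\le-1/2$;*
- *in $\tilde g$, the arc $f$ has unit speed, curvature $1$ and torsion $\tau-\omega$.*

*Proof of Theorem 5.1.* Near a totally geodesic surface with metric $g_2$, write $g=dz^2+\operatorname{cs}(z)^2g_2$, where $z$ is the signed distance. Divide $[0,\frac12]$ into $k+2$ intervals $I_j=[j\delta,(j+1)\delta]$.

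Fix a smooth function $z_0$ on $[0,1]$ that is positive in the interior, vanishes to infinite order at the ends, and has small $C^2$-norm. Put $z(t)=\delta^2z_0(t/\delta-j)$ on $I_j$.

Let $b(t)$ be a curve in the surface with speed $v=\sqrt{1-\dot z^2}/\operatorname{cs}z$ and geodesic curvature $\kappa$. Then $(b,z)$ has unit speed. Its acceleration has the component $\operatorname{cs}(z)v^2\kappa$ orthogonal to $\dot b$ and $\partial_z$. The squared norm $\mu$ of the remaining part is a smooth function of $z,\dot z,\ddot z$ alone, and it is small. Choose

$$
\kappa=\frac{\sqrt{1-\mu}}{\operatorname{cs}(z)v^2},
$$

so that $(b,z)$ has curvature $1$. The curve $b$ has length at most $1$ and curvature at most $2$, so it does not meet itself.

For each sign vector $\sigma\in\{\pm1\}^{k+2}$, define $f_\sigma=(b,\sigma_jz)$ on $I_j$. Since $z\mapsto-z$ is an isometry, all these curves are smooth, with unit speed and curvature $1$. They are assembled from $2(k+2)$ arcs with pairwise disjoint interiors.

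The torsion $\tau$ of each arc vanishes to infinite order at the ends, because $z$ does. So there is a compactly supported $\omega$ for which $\tau-\omega$ is arbitrarily small in $C^d$. Apply Lemma 5.2 to all arcs, using disjoint neighborhoods that avoid the other arcs.

The new metric is complete and has the required curvature bound. In it, every $f_\sigma$ has unit speed, curvature $1$ and $C^d$-small torsion. The Frenet equations give $\|D_t^j\dot f_\sigma\|\le2$ for $j\le d$. The curves $t\mapsto f_\sigma(t/2)$ therefore satisfy the stated derivative bounds.

Run the method on the curve with all signs positive. The interior of some $I_j$ receives no sample, and flipping $\sigma_j$ changes none of the sampled data. At the midpoint of $I_j$, the two curves are $2\delta^2z_0(\frac12)$ apart in $g$, and at least half as far apart in the new metric. So one of the two errors is at least $\delta^2z_0(\frac12)/2$, where $\delta=1/(2k+4)$. ∎

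**Remark 3.** Products with $\mathbb R^{n-3}$ give examples with $K\le0$ and with $K\ge0$ in every dimension $n\ge3$.

For Hadamard manifolds the bound is sharp. Let $u(t)$ be the distance from $f(t)$ to its piecewise geodesic interpolant. Convexity of the distance function gives $\ddot u\ge-\|D_t\dot f\|\ge-1$ wherever $u>0$. Since $u$ vanishes at the samples, $u\le1/(8k^2)$.

## 6. Conclusions and final remarks

The contrast between positive and negative curvature observed in [16] changes the attainable order of approximation. For admissible curves, the optimal uniform errors are as follows.

| Class of manifolds | Geodesic calls | Optimal error | Attained by |
|---|---|---|---|
| $\mathfrak M_n$, $n\ge2$ | bounded $L$ | $k^{-3}$ | the interpolant (1.1) |
| $\mathfrak M_n$, $n\ge2$ | any $L$ | $k^{-4}+k^{-3}/L$ | the scheme of Section 3 |
| Hadamard, $n\ge3$ | unlimited | $k^{-2}$ | geodesic interpolation |

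On $\mathfrak M_n$, an error $\epsilon$ requires a budget $kL$ of order at least $\epsilon^{-1/3}$, and (1.1) meets this bound. Additional geodesic calls pay off only when samples are more expensive than calls.

The lower bounds use curvature that is unbounded on one side as $k$ grows, so they do not apply to a fixed Stiefel manifold. We have not treated randomized schemes or two-dimensional Hadamard manifolds.

## Appendix A. Changing the torsion of a curve

We prove Lemma 5.2. Take polar coordinates $(r,\phi)$ in the normal planes of $f$, with $\phi$ measured from the principal normal. The Frenet equations give

$$
g=A_0^2dt^2+dr^2+\operatorname{sn}(r)^2(d\phi+\tau\,dt)^2,\qquad A_0=\operatorname{cs}r-\operatorname{sn}r\cos\phi.\tag{A.1}
$$

Choose a compactly supported cutoff $\psi_0(t)\in[0,1]$ that equals $1$ near $\operatorname{supp}\omega$, and put $\psi=\psi_0^2$. Choose it and a small $r_0$ so that the tube $\{t\in\operatorname{supp}\psi,\ r\le r_0\}$ is embedded, lies in $\mathcal U$, and meets the arc only along its axis. Constants below may depend on these choices, but not on the small parameter $\nu>0$.

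*Radial profiles.* Let $\ell(r)=\log(1/r)$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and set

$$
\chi(r)=\chi_0\Big(\nu\log\frac{\ell(r)}{\ell(r_0/2)}\Big).
$$

Then $\chi=0$ for $r\ge r_0/2$, and $\chi=1$ for $r\le r_\nu$, with some $r_\nu>0$.

Let $\zeta$ be smooth and nondecreasing, with $\zeta=0$ near $0$ and $\zeta=1$ for $r\ge r_\nu$. Put $p=\nu\zeta/\ell$ and $P(r)=\int_0^rp$. Since $rp'\ge\nu\zeta/\ell^2$, we have

$$
0\le p\le\nu,\qquad P\le rp,\qquad p^2\le\nu rp',\qquad r|\chi'|+r^2|\chi''|\le Cp.\tag{A.2}
$$

*The metric.* Define

$$
\tilde g=A^2dt^2+dr^2+w^2(d\phi+\beta\,dt)^2,
$$

where

$$
w=\operatorname{sn}r+\varepsilon\psi P,\qquad A=\operatorname{cs}r-w\cos\phi+3\varepsilon\psi P,\qquad\beta=\tau-\chi\omega.
$$

Near the axis, this is (A.1) with $\tau-\omega$ in place of $\tau$. So $\tilde g$ is smooth there and gives $f$ the required speed, curvature and torsion. Where $\psi=0$, we have $\tilde g=g$.

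Both $w/\operatorname{sn}r$ and $A/A_0$ are $1+O(\nu)$. Hence $g/2\le\tilde g\le2g$ for small $r_0$ and $\nu$. On $r_0/2\le r\le r_0$, the difference $\tilde g-g$ is $O(\nu)$ in $C^2$. A fixed cutoff therefore joins $\tilde g$ to $g$ there, with sectional curvature $-\varepsilon+O(\nu)$. It remains to estimate the curvature for $r\le r_0/2$.

*Curvature components.* Use the orthonormal frame $e_0=V/A$, $e_1=\partial_r$, $e_2=\partial_\phi/w$, where $V=\partial_t-\beta\partial_\phi$. The slices $t=\text{const}$ have metric $dr^2+w^2d\phi^2$ and second fundamental form

$$
\mathrm{II}_{11}=0,\qquad\mathrm{II}_{12}=-\frac{w\beta_r}{2A},\qquad\mathrm{II}_{22}=\frac{w_t}{Aw}.
$$

By (A.2) and $|\psi'|+|\omega|\le C\psi_0$,

$$
|\mathrm{II}_{ij}|+r|\partial_r\mathrm{II}_{ij}|+|\partial_\phi\mathrm{II}_{ij}|\le C\psi_0p,\qquad|\partial_t\mathrm{II}_{ij}|\le C\nu.
$$

The connection coefficients of the slices are $O(1/r)$. The Gauss and Codazzi equations thus give, for $i=1,2$,

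$$
\varepsilon R_{1221}=-\varepsilon\frac{w_{rr}}w+O(\nu^2)\le-1+C\nu-\frac{\psi p'}{2r},\qquad
|R_{12i0}|\le C\frac{\psi_0p}r\le C\sqrt{\frac{\nu\psi p'}r}.\tag{A.3}
$$

The remaining components follow from the evolution equation for $\mathrm{II}$, the Riemannian form of the Ricci equation in [6]. With the Hessian taken in the slice, it reads

$$
R_{i00j}=-A^{-1}(\operatorname{Hess}A)_{ij}-A^{-1}(\mathcal L_V\mathrm{II})_{ij}+(\mathrm{II}^2)_{ij}.
$$

Since $[V,e_1]=w\beta_re_2$ and $[V,e_2]=-(w_t/w)e_2$, the last two terms are $O(\nu)$.

The mixed Hessian entry is $\partial_r(A_\phi/w)=0$. The diagonal entries are $A_{rr}$ and $A_{\phi\phi}/w^2+w_rA_r/w$. Substitution gives

$$
\begin{aligned}
\varepsilon(\operatorname{Hess}A)_{11}&=A_0+\psi p'(3-\cos\phi),\\
\varepsilon w(\operatorname{Hess}A)_{22}&=A_0\operatorname{sn}r+\psi p\big(3w_r+\varepsilon\operatorname{sn}r-(w_r+\operatorname{cs}r)\cos\phi\big).
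\end{aligned}
$$

For small $r_0$ and $\nu$, the last term in each line is nonnegative. Hence, as quadratic forms,

$$
\varepsilon(R_{i00j})\le(-1+C\nu)I.\tag{A.4}
$$

*Sectional curvature.* Every two-plane is represented by a unit bivector $a\,e_1\wedge e_2+e_0\wedge u$, with $u$ tangent to the slice and $a^2+\|u\|^2=1$. Put $X=|a|\sqrt{\psi p'/r}$. Then (A.3) and (A.4) give

$$
\varepsilon K\le-1+C\nu-\tfrac12X^2+C\sqrt\nu\,X\le-1+C'\nu.
$$

For small $\nu$, this is at most $-1/2$. ∎
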